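# Limits of Dynamic Selection: Fitting Gaussian Teacher–Student Data with a Constant Fraction Unread Takes log\* d + O(1) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic margin selection (DynaMS) alternates between scoring a training set and training on its low-margin samples. We ask how few scoring passes suffice to fit the whole training set. We work in the noiseless Gaussian teacher–student model, with sample size proportional to the dimension $d$. Consider any scheme that leaves a constant fraction of the samples unread over its entire run and uses at most $d/\log d$ matrix–vector products. We prove that it needs $\log^* d-O(1)$ scoring passes to find a linear classifier with zero training error, where $\log^*$ is the iterated logarithm. The bound is tight up to an additive constant for every fixed sample budget in $(0,1)$. We also analyze DynaMS with a max-margin learner and bounded critical margins that exceed the training margin by a fixed amount. If it retains the samples that have ever been on or inside the training margin, it recovers the full-data classifier exactly after $\log^* d+O(1)$ selections. Without retention, we prove the same lower bound and an upper bound of $O(\log\log d)$.

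## 1 Introduction

Data selection saves computation by training on part of the data. Static methods choose that part once, and dynamic methods revise the choice as the model improves. Wang et al. (2023) proposed DynaMS, which repeatedly selects samples by classification margin. They give a convergence bound of leading order $T^{-1/4}$, for suitable thresholds, after $T$ gradient steps of logistic regression on Gaussian data. They also use the teacher–student theory of Sorscher et al. (2022) to argue that dynamic selection improves on static selection.

Each revision requires scoring all the data. This overhead motivates both their selection interval and their parameter sharing proxy, and it raises a question about the ***number of selections***. A classifier trained on a subset may misclassify samples that were left out. Adding those samples moves the classifier, which creates new mistakes. How soon can this process end? Could a better score, an ensemble of proxies or a better learner end it in a bounded number of rounds?

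We answer these questions for linear classifiers in the teacher–student model with $n\asymp d$ samples. Our sample budget counts the *distinct* samples read during a run, and our results concern training error. Write $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$, and $\log^*t=\min\{k:\operatorname{tow}(k)\ge t\}$. The contributions are as follows.

- **A lower bound.** Suppose a scheme reads at most $\gamma n$ samples, for a fixed $\gamma<1$, and uses $o(d)$ matrix–vector products. After $K$ scoring passes its training error is at least $1/\operatorname{tow}(K+O(1))-o(1)$. With at most $d/\log d$ products, zero error requires $\log^*d-O(1)$ passes. The selection rule and the learner are otherwise arbitrary.
- **Exact recovery.** Max-margin DynaMS with a retention rule, and with critical margins in a fixed interval above the training margin, reaches the full-data classifier in $\log^*d+O(1)$ selections. It leaves a constant fraction unread, so this count is optimal.
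- **Tightness for every budget.** With a constant number of warm-up gradient steps, a fine-tuning variant fits all the data in $\log^*d+O(1)$ passes while reading any prescribed positive fraction of the samples.

## 2 Methodology

### 2.1 Selection with limited access

The teacher $w_o$ is uniform on the unit sphere of $\mathbb R^d$. The matrix $X$ has independent rows $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, where $n/d\to\alpha\in(0,\infty)$. The labels are $y_i=\operatorname{sign}(w_o^\top x_i)$, and $A$ is the matrix with rows $a_i=y_ix_i$. As in the generalization analysis of DynaMS, an initial estimator $u$ is available. It is uniform among unit vectors at a fixed angle $\theta\in(0,\pi/2)$ from $w_o$. The pair $(w_o,u)$ is independent of $X$.

The training error and the max-margin classifier of a subset $\mathcal S\subseteq[n]$ are
$$
\operatorname{err}(w)=\frac1n\#\{i:a_i^\top w\le0\},\qquad
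w(\mathcal S)=\arg\min\{\|w\|:a_i^\top w\ge1\text{ for all }i\in\mathcal S\}.
$$
The full-data classifier is $w^*=w([n])$.

**Definition.** A *$(K,\gamma,D)$-scheme* is given $u$ and all the labels. It may use randomness and unlimited computation. It accesses $X$ adaptively through three operations.

1. A *read* returns one sample $x_i$.
2. An *aggregate* returns $X^\top q$ for a chosen $q\in\mathbb R^n$.
3. A *scoring pass* submits a nonempty list of probe vectors and returns $Xz$ for every probe $z$.

The scheme reads at most $\gamma n$ distinct samples, makes $K$ scoring passes, and uses at most $D$ probes and aggregates in total. It outputs a nonzero vector $v\in\mathbb R^d$.

Training on samples already read is free. One pass supplies signed margins, unsigned margins and losses for an entire ensemble of linear models or proxies. A full-batch gradient step costs one pass and one aggregate. Some restriction on both $\gamma$ and $D$ is necessary, since either $\gamma=1$ or $D\ge d$ allows the scheme to recover $X$.

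Throughout, "w.h.p." means with probability tending to one as $d\to\infty$. Positive constants $c,C$ depend only on the fixed parameters and may change between lines. Constants inside $\operatorname{tow}$ are integers.

### 2.2 Lower bound on the number of selections

**Theorem 1.** *Fix $\alpha,\theta$ and $\gamma<1$. There is a constant $C$ such that, for $D\ge\sqrt d$, the output of any $(K,\gamma,D)$-scheme satisfies w.h.p.*
$$
\operatorname{err}(v)\ \ge\ \frac1{\operatorname{tow}(K+C)}-\sqrt{\frac Dn}.
$$
*In particular, if $D\le d/\log d$ and $K\le\log^*d-C-3$, then w.h.p. $\operatorname{err}(v)\ge1/(2\log\log d)$.*

The proof is in Appendix B. Its idea is that a move of length $s$ in a direction not yet scored misclassifies a fraction $\exp(-O(1/s^2))$ of the unread samples. Repairing those samples requires a further move of length $\exp(-O(1/s^2))$. Each pass therefore gains at most one level of exponentiation.

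### 2.3 Dynamic margin selection

Fix $b>0$, $\bar\kappa\ge1+b$, and a deterministic schedule of critical margins $\kappa_k\in[1+b,\bar\kappa]$. Margins are signed, as in the DynaMS algorithm, and are measured in units of the training margin. For $k\ge1$ we consider two rules:
$$
\begin{aligned}
\text{plain:}\quad&\mathcal S_k=\{i:a_i^\top w_{k-1}\le\kappa_k\},\\
\text{with retention:}\quad&\mathcal S_k=\{i:a_i^\top w_{k-1}\le\kappa_k\}\cup\{i:a_i^\top w_j\le1\text{ for some }j<k\}.
\end{aligned}\tag{1}
$$

**Convergence Analysis.** Algorithm 1 in Appendix A starts at $w_0=u$ and retrains $w_k=w(\mathcal S_k)$.

**Theorem 2.** *There are constants $\gamma_0<1$ and $C$, depending on $\alpha,\theta,b,\bar\kappa$, such that Algorithm 1 satisfies the following w.h.p.*

*(a) Under either rule, $w_K=w^*$ for all $K\ge C\log\log d$.*

*(b) With retention, $\operatorname{err}(w_K)\le1/\operatorname{tow}(K-C)$ for all $K\ge C$, and $w_K=w^*$ for all $K\ge\log^*d+C$.*

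*(c) Under either rule, $|\bigcup_k\mathcal S_k|\le\gamma_0n$, and $w_K\ne w^*$ for all $1\le K\le\log^*d-C$.*

**Budget Analysis.** The constant $\gamma_0$ may be close to one. To reach small budgets, Algorithm 2 first takes $T$ full-batch gradient steps. It then selects with retention and fine-tunes the current weights on each subset.

**Theorem 3.** *Fix $\alpha$ and any $\gamma>0$. There are constants $T,C$ such that w.h.p. Algorithm 2 reads at most $\gamma n$ distinct samples and satisfies $\operatorname{err}(w_K)\le1/\operatorname{tow}(K-C)$ for all $K\ge C$. Moreover, for all $K\ge\log^*d+C$, it satisfies $\min_i a_i^\top w_K\ge1$ and $\|w_K\|\le C$.*

Computing $w_K$ takes $T+K$ passes and $2T+K$ probes and aggregates. Theorems 1 and 3 therefore give the optimal number of rounds.

**Corollary.** *Fix $\alpha,\theta$ and $\gamma\in(0,1)$, and let $\sqrt d\le D\le d/\log d$. The least $K$ for which some $(K,\gamma,D)$-scheme attains zero training error with probability at least $1/2$ is $\log^*d+O(1)$.*

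Thus raising the budget from 1% to 99% changes the optimal number of passes only by an additive constant. The same is true of using $d/\log d$ probes in total in place of one per pass.

## 3 Related Work

**Selection Strategy.** Sorscher et al. (2022) and Kolossov et al. (2024) analyze a single selection made with an external estimator. The generalization analysis of Wang et al. (2023) iterates the equations for a single selection. Cui & Lu (2026) rigorously account for data reuse in two successive fits, and Celentano et al. (2025) develop state evolution for iterated optimization problems. These analyses describe quantities such as the limiting test error. Our question requires following a growing number of selections until the last violated sample disappears.

**Training Schemes.** Solving a max-margin problem on successive subsets goes back to the chunking method of Vapnik (1982). For general constraints, the algorithms of Clarkson (1995) use $O(d)$ or $O(d\log n)$ rounds. Johnson & Guestrin (2018) choose working sets that guarantee a prescribed amount of progress per round. Kim & Roche (1998) repair progressively fewer constraints of a random perceptron in successive stages. Tower-type progress is also familiar from parallel load balancing (Lenzen & Wattenhofer, 2011). We know of no earlier iterated-logarithm bound for dynamic data selection.

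**Query Lower Bounds.** Kornowski & Shamir (2024) prove margin-dependent lower bounds for finding a separator from row queries and matrix–vector products. Their bounds concern deterministic algorithms on worst-case data and count individual queries. Theorem 1 concerns randomized algorithms on Gaussian data, permits large batches, and gives away a constant fraction of the rows.

Our proofs use several existing ideas. Gaussian conditioning follows Bolthausen (2014), and was used for query lower bounds by Braverman et al. (2020). Deleting slack constraints is the idea behind sample compression (Littlestone & Warmuth, 1986). Lemma 3 gives an error bound of the type introduced by Hoffman (1952). The change of measure in Appendix D comes from differential privacy (Mironov, 2017).

## 4 Conclusion

In the proportional Gaussian teacher–student model, under the access restrictions above, fitting the training set takes $\log^*d+O(1)$ scoring passes. Margin selection with retention attains this count. The results are asymptotic, and we have not optimized the additive constants. For the plain rule, a gap remains between $\log^*d-O(1)$ and $O(\log\log d)$.

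# Appendix

## A Algorithm Procedure

**Algorithm 1 (retraining).**

1. Set $w_0=u$.
2. For $k=1,2,\dots$, score $w_{k-1}$, read the set $\mathcal S_k$ given by (1), and set $w_k=w(\mathcal S_k)$.

**Algorithm 2 (warm-up and fine-tuning).** Let $\Lambda=2+\alpha^{-1/2}$. Positive parts are taken coordinatewise.

1. Set $z_0=0$ and $z_{t+1}=z_t+(\Lambda^2n)^{-1}A^\top(4\cdot\mathbf 1-Az_t)_+$ for $0\le t<T$.
2. Set $w_0=z_T+\xi/\sqrt T$, with an independent $\xi\sim\mathcal N(0,I_d/d)$.
3. For $k=1,2,\dots$, score $w_{k-1}$ and read $\mathcal S_k$, using retention and $\kappa_k=2$. Let $w_k$ be the Euclidean projection of $w_{k-1}$ onto $\{w:a_i^\top w\ge1\text{ for all }i\in\mathcal S_k\}$.

To regard either algorithm as a scheme with a hard budget, stop it with an arbitrary output if it would exceed the budget.

## B Proof for Theorem 1

We use three standard facts.

**(F1)** The extreme singular values of a standard Gaussian $m\times l$ matrix, $m\le l$, satisfy $s_{\max}\le\sqrt l+\sqrt m+t$ and $s_{\min}\ge\sqrt l-\sqrt m-t$, each with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). In particular, w.h.p. $\|A\|=\|X\|\le\Lambda\sqrt n$.

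**(F2)** Take at most $n$ independent random points in $\mathbb R^m$. With probability at least $1-e^{-t}$, the number of points in every halfspace is within $C\sqrt{n(m+t)}$ of its expectation. This follows from symmetrization, the chaining bound for VC classes (Vershynin, 2018, §8.3), and bounded differences. None of these steps requires identical distributions.

**(F3)** A cap of chordal radius $r\le1$ on the unit sphere $S^m$ has normalized measure at most $r^m$.

Normalize the output so that $\|v\|=1$. We first show that it cannot be close to the teacher.

**Lemma 1.** *There is $s_*=s_*(\alpha,\theta)\in(0,1)$ such that w.h.p. $\operatorname{dist}(v,\mathbb Rw_o)\ge s_*$.*

*Proof of Lemma 1.* Condition on $X$, $u$ and the random seed of the scheme. The output is then a function of the labels, so it has at most $2^n$ possible values. The teacher is uniform on a $(d-2)$-sphere of radius $\sin\theta$.

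If $\operatorname{dist}(v,\mathbb Rw_o)<s_*$, then $w_o$ is within $2s_*$ of $v$ or of $-v$. A ball of radius $2s_*$ meets the sphere inside a cap of chordal radius $4s_*$. By (F3), the probability is at most $2^{n+1}(4s_*/\sin\theta)^{d-2}$. This tends to zero for small $s_*$. ∎

For $0\le k\le K$, let $V_k$ be the span of $w_o$ and the probes of the first $k$ passes. Let $V_{K+1}=V_K+\mathbb Rv$. All these spaces have dimension at most $D+2$. We write $P_V$ for the orthogonal projection onto $V$.

**Lemma 2.** *W.h.p., for all $0\le k\le K$ and all $z\in V_{k+1}$ with $\|z\|\le1$ and $s=\operatorname{dist}(z,V_k)>0$,*
$$
\frac1n\#\{i:a_i^\top z\le-1\}\ge e^{-C/s^2}-C\sqrt{D/n}.
$$

*Proof of Lemma 2.* Fix $k$. Condition on $w_o$, $u$, $Xw_o$, the seed, and all answers received before pass $k+1$. For $k=K$, include all answers. This history determines the labels, $V_k$, $V_{k+1}$, and the set $U$ of samples not yet read. We have $|U|\ge(1-\gamma)n$.

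Let $L\subseteq\mathbb R^n$ be spanned by the aggregate vectors used so far and the coordinate vectors of the samples read. The history determines
$$M=X-P_{L^\perp}XP_{V_k^\perp}.$$
Conditionally, $X$ has the law of $M+P_{L^\perp}GP_{V_k^\perp}$, where $G$ is a fresh standard Gaussian matrix. This follows by induction over the queries. Each query is determined by the past and reveals an orthogonal projection of the remaining Gaussian matrix, leaving the complementary projection independent.

Put $E=V_{k+1}\cap V_k^\perp$ and $L'=L\cap\mathbb R^U$. Then $\dim L'\le D$ and $P_{L^\perp}=P_{\mathbb R^U}-P_{L'}$. For $i\in U$ and $z\in V_{k+1}$,
$$
a_i^\top z=\underbrace{y_i(Mz)_i+y_i(GP_Ez)_i}_{h_i(z)}-y_i(P_{L'}GP_Ez)_i.\tag{2}
$$

Suppose the history satisfies $\|M\|\le2\Lambda\sqrt n$. Fix $z$ as in the statement. At least $(1-\gamma)n/2$ indices in $U$ have $|(Mz)_i|\le C_1:=\Lambda\sqrt{8/(1-\gamma)}$. Each variable $y_i(GP_Ez)_i$ is $\mathcal N(0,s^2)$. With $\Phi$ the standard normal distribution function, and using $s\le1$, we get
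$$
\mathbb E\,\#\{i\in U:h_i(z)\le-2\}\ge\frac{(1-\gamma)n}2\,\Phi\!\left(-\frac{C_1+2}s\right)\ge ne^{-C/s^2}.
$$

The $h_i$ are independent random linear functionals on $V_{k+1}$. By (F2), with probability at least $1-e^{-D}$, this count is within $C\sqrt{nD}$ of its mean for all $z$ simultaneously.

By (F1), $\|P_{L'}GP_E\|\le C\sqrt D$ with probability at least $1-e^{-D}$. In that case, for every $z$ of norm at most one, the last term of (2) exceeds one in absolute value on at most $\min(n,CD)\le C\sqrt{nD}$ indices. This proves the claim for $k$, with conditional failure probability at most $2e^{-D}$.

Finally, $\|X\|\le\Lambda\sqrt n$ implies the assumed bound on $M$ for every $k$. Since $K\le D$ and $D\ge\sqrt d$, a union bound over $k$ completes the proof. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 2 and on $\|X\|\le\Lambda\sqrt n$. Put $s_k=\operatorname{dist}(v,V_k)$ and $\eta=\operatorname{err}(v)+\sqrt{D/n}$. Then $s_0\ge s_*$ and $s_{K+1}=0$. We claim that, for a constant $C_2\ge3$,
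$$
s_{k+1}^2+\eta\ge2e^{-C_2/s_k^2}\qquad\text{whenever }k\le K\text{ and }s_k>0.\tag{3}
$$

If $s_{k+1}>s_k/2$, this follows from $e^{3t}\ge8t$ for $t\ge1$. Otherwise take $z=P_{V_{k+1}}v$, which satisfies
$$\operatorname{dist}(z,V_k)^2=s_k^2-s_{k+1}^2\ge s_k^2/4.$$
An index with $a_i^\top z\le-1$ is either an error of $v$ or satisfies $|a_i^\top(v-z)|\ge1$. There are at most $\Lambda^2ns_{k+1}^2$ indices of the second kind. Lemma 2 gives
$$
\operatorname{err}(v)+\Lambda^2s_{k+1}^2+C\sqrt{D/n}\ge e^{-4C/s_k^2}.
$$
Since $s_k\le1$, constant factors can be absorbed into the exponent. This proves (3).

Define $t_0=s_*^{-2}$ and $t_{k+1}=e^{C_2t_k}$. If $\eta<1/t_{K+1}$, then (3) gives $s_k^2\ge1/t_k$ for all $k\le K+1$ by induction, contradicting $s_{K+1}=0$. Hence $\eta\ge1/t_{K+1}$. The numbers $\tau_k=2C_2t_k$ satisfy $\tau_{k+1}=2C_2e^{\tau_k/2}\le e^{\tau_k}$. Therefore $t_{K+1}\le\operatorname{tow}(K+C)$, which proves the main inequality.

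For the last assertion, $\operatorname{tow}(\log^*d-3)<\log\log d$, whereas $\sqrt{D/n}=O((\log d)^{-1/2})$. ∎

## C Proof for Theorem 2

Let $\mathcal P=\{w:Aw\ge\mathbf1\}$. This set almost surely contains a multiple of $w_o$. Let $\rho(w)=\|(\mathbf1-Aw)_+\|/\sqrt n$. For a run of either algorithm, write
$$
\delta_k=\|w_k-w_{k-1}\|,\qquad R_k=\{i:a_i^\top w_k<1\},\qquad\psi_k=\frac{|R_k|}n+\rho(w_k)^2.
$$
Note that $\operatorname{err}(w_k)\le\psi_k$. We write $X_B$ for the submatrix with rows in $B$.

**Lemma 3.** *The following hold w.h.p.*

*(i) For a fixed $\tau>0$, every $\beta\ge0$ with $\|\beta\|_1\ge\tau\sqrt n\|\beta\|$ satisfies $w_o^\top A^\top\beta\ge c_\tau\|\beta\|_1$.*

*(ii) Every $\beta\ge0$ satisfies $\|A^\top\beta\|\ge c\sqrt n\|\beta\|$.*

*(iii) Every $w$ satisfies $\operatorname{dist}(w,\mathcal P)\le C\rho(w)$. In particular, $\|w^*\|\le C$.*

*Proof of Lemma 3.* (i) The numbers $a_i^\top w_o$ are independent absolute values of standard Gaussians. Choose $t>0$ so that w.h.p. at most $\tau^2n/4$ of them are below $t$. By Cauchy–Schwarz, these indices carry at most half of $\|\beta\|_1$. Take $c_\tau=t/2$.

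(ii) Choose a small constant $\nu>0$. By (F1) and a union bound, w.h.p. every submatrix of $X$ with $\lceil\nu n\rceil$ rows has least singular value at least $\sqrt d/2$. Changing the signs of rows preserves singular values, so the same holds for $A$.

Let $J$ index the $\lceil\nu n\rceil$ largest entries of $\beta$. Then $\|\beta_{J^c}\|\le\|\beta\|_1/\sqrt{\nu n}$. If $\|\beta\|_1<\tau\sqrt n\|\beta\|$, it follows that
$$
\|A^\top\beta\|\ge\left[\frac{\sqrt d}2\Big(1-\frac\tau{\sqrt\nu}\Big)-\Lambda\sqrt n\frac\tau{\sqrt\nu}\right]\|\beta\|\ge c\sqrt n\|\beta\|
$$
for a small enough constant $\tau$. Otherwise apply (i).

(iii) Let $p$ be the projection of $w$ onto $\mathcal P$. The optimality conditions give $p-w=A^\top\beta$, where $\beta\ge0$ is supported on constraints tight at $p$. By (ii),
$$
\|p-w\|^2=\beta^\top(\mathbf1-Aw)\le\sqrt n\|\beta\|\rho(w)\le C\|p-w\|\rho(w).
$$
Taking $w=0$ bounds $\|w^*\|$. ∎

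**Lemma 4.** *For Algorithm 1 under either rule, w.h.p. the norms $\|w_k\|$, $k\ge1$, are nondecreasing, and*
$$
\sum_{k\ge1}\delta_k^2\le C,\qquad\delta_{k+1}^2\le C\psi_k^{1/2}\quad(k\ge1).\tag{4}
$$

*Proof of Lemma 4.* The vector $w_k$ is the minimum-norm solution of the constraints in $\mathcal S_k$ that are tight at $w_k$. All these constraints belong to $\mathcal S_{k+1}$. Hence $w_k$ is the projection of the origin onto a convex set containing $w_{k+1}$, and
$$\delta_{k+1}^2\le\|w_{k+1}\|^2-\|w_k\|^2.$$
Since $\|w_k\|\le\|w^*\|\le C$ for $k\ge1$ and $\|w_0\|=1$, summation gives the first bound.

Also $\|w^*\|\le\|w_k\|+\operatorname{dist}(w_k,\mathcal P)$. Thus
$$\delta_{k+1}^2\le\|w^*\|^2-\|w_k\|^2\le2\|w^*\|\operatorname{dist}(w_k,\mathcal P)\le C\rho(w_k).\qquad∎$$

We record two more tools. For $k\ge1$, a sample in $R_k$ lies outside $\mathcal S_k$, so its previous margin exceeded $1+b$. Its margin has therefore fallen by at least $b+(1-a_i^\top w_k)$. Squaring and summing gives
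$$
\min(b,1)^2\,n\psi_k\le\|X_{R_k}(w_k-w_{k-1})\|^2.\tag{5}
$$

Next put $H(m)=m\log(en/m)$ for $1\le m\le n$. This function is increasing and satisfies $\max(m,\log n)\le H(m)\le Cn(m/n)^{3/4}$. Suppose $z$ is independent of $X_B$, $t\ge|B|$ and $Q\ge3$. The identity $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$ and the bound $\binom nm\le e^{H(m)}$ give, respectively,
$$
\Pr\big(\|X_Bz\|^2>Qt\|z\|^2\big)\le e^{-Qt/8},\qquad
\sum_{\emptyset\ne B\subseteq[n]}e^{-rH(|B|)}\le n^{2-r}\quad(r\ge1).\tag{6}
$$

*Proof of Theorem 2(a).* For fixed sets $\emptyset\ne B\subseteq B'$, the vector $z=w([n]\setminus B)-w([n]\setminus B')$ is independent of $X_B$. Each $B'$ has at most $e^{H(|B'|)}$ subsets. By (6), w.h.p. every such pair satisfies $\|X_Bz\|^2\le32H(|B'|)\|z\|^2$.

Adding satisfied constraints does not change the solution of a strictly convex program. Neither does deleting slack constraints. Hence, for $k\ge2$,
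$$
w_k=w([n]\setminus R_k),\qquad w_{k-1}=w\big([n]\setminus(R_{k-1}\cup R_k)\big).
$$
If $R_k\neq\emptyset$, apply the preceding bound with $B=R_k$ and $B'=R_{k-1}\cup R_k$. Together with (4) and (5), it gives
$$
\psi_k\le C\psi_{k-1}^{1/2}\max(\psi_k,\psi_{k-1})^{3/4}.
$$
This also holds when $R_k$ is empty. Considering both values of the maximum, we obtain $\psi_k\le C\psi_{k-1}^{5/4}$ whenever $\psi_{k-1}\le1$.

By (5) and the bound on $\|X\|$, we have $\psi_k\le C\delta_k^2$, so $\sum_k\psi_k\le C$. Thus $\psi_k$ falls below any prescribed positive constant within $O(1)$ rounds. Choose that constant small enough that $\psi_{k+1}\le\psi_k^{9/8}$ from then on.

After $O(\log\log d)$ rounds, $\psi_k<1/n$, so $R_k$ is empty and $w_k=w^*$. By (4), the run stays there. The same decay and (4) also give
$$
\sum_{k\ge1}\delta_k\le C.\tag{7}
$$
∎

For part (b), retention lets us delete the violated samples from the entire preceding run. Let $w_k^B(z)$ denote the run started at $z$ with the samples in $B$ deleted. Write $\Delta_k^B(z)=w_k^B(z)-w_{k-1}^B(z)$, and define
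$$
\mathrm{Bad}_B(z)=\Big\{\|X_B\Delta_k^B(z)\|^2>QH(|B|)\|\Delta_k^B(z)\|^2\text{ for some }1\le k\le n\Big\}.
$$

**Lemma 5.** *Consider either algorithm with retention. Suppose that (4) holds and that, for a constant $Q$, no event $\mathrm{Bad}_B(w_0)$ with $B\ne\emptyset$ occurs. Then, for large $n$, $\psi_k\le1/\operatorname{tow}(k-C)$ for all $k\ge C$. In particular, $R_k=\emptyset$ for $k\ge\log^*d+C'$, for a constant $C'$.*

*Proof of Lemma 5.* Fix $k\le n$ with $B=R_k\ne\emptyset$. Since $B\cap\mathcal S_k=\emptyset$, retention implies that $a_i^\top w_j>1$ for all $i\in B$ and $j<k$.

We show by induction that $w_j^B(w_0)=w_j$ for $j\le k$. Selection of a sample depends only on its own past margins, so the run without $B$ selects $\mathcal S_j\setminus B$. For $j<k$, the deleted constraints are slack at $w_j$. For $j=k$, they were not selected. In both cases the minimizer is unchanged.

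Now (5) gives $n\psi_k\le CH(|R_k|)\delta_k^2$. With $\phi=|R_k|/n\le\psi_k$, this reads
$$\psi_k\le C\delta_k^2\,\phi\log(e/\phi).$$
Dividing by $\phi$ shows that $\phi\le e\cdot e^{-c/\delta_k^2}$. Substituting back and using (4), we obtain constants $c_3,C_3$ with
$$
\max(\psi_k,\delta_{k+1}^2)\le C_3e^{-2c_3/\delta_k^2}.
$$
This also holds if $R_k$ is empty, with the convention $c_3/0=\infty$.

Put $\tau_k=c_3/\delta_k^2$. Once $\tau_k$ exceeds a large constant, we have $\tau_{k+1}\ge e^{\tau_k}$ and $\psi_k\le e^{-\tau_k}$. The first bound in (4) shows that this happens within $O(1)$ rounds. The tower bound follows for $k\le n$. It forces $R_k=\emptyset$ after $\log^*n+O(1)=\log^*d+O(1)$ rounds, and by (4) the run is constant afterwards. ∎

*Proof of Theorem 2(b).* The run $w^B_k(u)$ is independent of $X_B$. With $Q=32$, (6) gives $\sum_B\Pr(\mathrm{Bad}_B(u))\le n\cdot n^{-2}$. Apply Lemma 5, and recall that $R_k=\emptyset$ implies $w_k=w^*$. ∎

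*Proof of Theorem 2(c).* We first show that w.h.p. $w_o^\top w_k\ge c$ for all $k$. For $k=0$, the inner product is $\cos\theta$.

Since $\Pr(|x_i^\top u|\le1)>2/3$, w.h.p. $|\mathcal S_1|\ge n/2$. The constraints on $\mathcal S_1$ then force $\|w_1\|\ge1/(\sqrt2\Lambda)$. By Lemma 4, $c\le\|w_k\|\le C$ for all $k\ge1$. The optimality conditions give $w_k=A^\top\beta$ with $\beta\ge0$ and $\|\beta\|_1=\|w_k\|^2\ge c$. Lemma 3(ii) gives $\sqrt n\|\beta\|\le C$, so Lemma 3(i) gives $w_o^\top w_k\ge c$.

Let $p$ be the conditional probability, given the data, $w_o$ and $u$, that a fresh signed sample $a$ satisfies $a^\top w_k>\bar\kappa$ for all $k\ge0$. Write $a=|g|w_o+\zeta$, where $g$ is standard Gaussian and $\zeta$ is an independent standard Gaussian vector in $w_o^\perp$. By (7),
$$
\mathbb E_\zeta\sup_k|\zeta^\top w_k|\le\|w_0\|+\sum_k\delta_k\le C.
$$
The supremum is at most $2C$ with probability at least $1/2$. Independently, $c|g|>\bar\kappa+2C$ with constant probability. Hence w.h.p. $p\ge c_0$, for a constant $c_0>0$. The same constant works with $n-1$ samples.

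Let $E_i$ be the event that $a_i^\top w_k>\bar\kappa$ for all $k\ge0$. On $E_i$, sample $i$ is never selected. Put
$$Z=\sum_i\mathbf1_{E_i},\qquad f=\begin{cases}1/p,&p\ge c_0,\\0,&\text{otherwise.}\end{cases}$$
Let $p^B$ be the value of $p$ for the run without $B$. By induction on $k$, the event $\bigcap_{i\in B}E_i$ occurs exactly when every sample in $B$ has margin above $\bar\kappa$ throughout the run without $B$. On this event the two runs coincide. The samples in $B$ are independent fresh samples for the run without $B$, so
$$
\mathbb E\Big[f^{|B|}\prod_{i\in B}\mathbf1_{E_i}\Big]=\Pr(p^B\ge c_0).
$$
Taking $|B|=1$ and $|B|=2$ gives $\mathbb E[fZ/n]\to1$ and $\mathbb E[(fZ/n)^2]\le1+1/(nc_0^2)$. Thus $fZ/n\to1$ in probability. Since $f\le1/c_0$, w.h.p. $Z\ge c_0n/2$. Take $\gamma_0=1-c_0/2$.

Theorem 1 now applies with $\gamma=\gamma_0$, $D=\lceil\sqrt d\rceil$ and $K=\log^*d-C$. It shows that w.h.p. $w_K\ne w^*$. A run that reaches $w^*$ stays there, so the same holds in every earlier round. ∎

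## D Proof for Theorem 3

We use the following standard facts about a convex function $F$ with a 1-Lipschitz gradient (Beck, 2017). The map $z\mapsto z-\nabla F(z)$ is nonexpansive. Its iterates satisfy $F(z_T)-F(z^*)\le\|z_0-z^*\|^2/(2T)$ for any minimizer $z^*$.

Work on the event that $\|X\|\le\Lambda\sqrt n$ and Lemma 3 holds. The warm-up is then such an iteration for
$$F(z)=\frac{\|(4\cdot\mathbf1-Az)_+\|^2}{2\Lambda^2n},$$
which vanishes at $4w^*$. Let $z_t^B$ be the warm-up with the samples in $B$ deleted and the step size unchanged. Both iterations fix $4w^*$, so $\|z_t\|,\|z_t^B\|\le8\|w^*\|\le C$.

**Lemma 6.** *For fixed $T$ there is a constant $L_T$ such that w.h.p. $\|z_T-z_T^B\|^2\le L_TH(|B|)/d$ for all $B\ne\emptyset$.*

*Proof of Lemma 6.* Nonexpansiveness gives
$$
\|z_{t+1}-z_{t+1}^B\|\le\|z_t-z_t^B\|+\frac{4\sqrt{|B|}+\|X_Bz_t^B\|}{\Lambda\sqrt n}.
$$
The vector $z_t^B$ is independent of $X_B$. By (6), w.h.p. $\|X_Bz_t^B\|^2\le32H(|B|)\|z_t^B\|^2$ for all $B$ and all $t<T$. Summing over $t$ proves the lemma. ∎

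*Proof of Theorem 3.* We first bound the number of samples read. In this part, constants do not depend on $T$.

The convergence bound for the warm-up, together with $\|\xi\|\le2$ w.h.p., gives
$$
\|(4\cdot\mathbf1-Aw_0)_+\|\le C\sqrt{n/T}.\tag{8}
$$
Put $e_k=\operatorname{dist}(w_k,\mathcal P)$. By Lemma 3(iii), $e_0\le C/\sqrt T$. Each fine-tuning step projects onto a convex set containing $\mathcal P$, so
$$\delta_{k+1}\le e_k,\qquad e_{k+1}^2\le e_k^2-\delta_{k+1}^2.$$
The step also repairs every constraint violated by $w_k$. Hence $\Lambda\delta_{k+1}\ge\rho(w_k)\ge ce_k$. It follows that $e_k$ decays geometrically, and
$$
\sum_{k\ge1}\delta_k\le C/\sqrt T.\tag{9}
$$
In particular, $\|w_k\|\le C$. Moreover (4) holds, because $\delta_{k+1}^2\le e_0e_k\le C\rho(w_k)$.

By (8), at most $Cn/T$ samples have $a_i^\top w_0\le3$. Every other selected sample has margin at most 2 at some time, so it satisfies $\sum_k|a_i^\top(w_k-w_{k-1})|\ge1$. The vector of these sums has norm at most $\Lambda\sqrt n\sum_k\delta_k$. By (9), there are at most $Cn/T$ such samples. Fix $T$ large enough that the total is at most $\gamma n$.

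It remains to exclude the events $\mathrm{Bad}_B(w_0)$. The difficulty is that $w_0$ depends on $X_B$. The vector $w_0^B=z_T^B+\xi/\sqrt T$, together with the run without $B$ started from it, is independent of $X_B$. So (6) gives
$$\Pr(\mathrm{Bad}_B(w_0^B))\le ne^{-QH(|B|)/8}.$$

Let $\mathcal G$ be the event of Lemma 6, and fix $(X,w_o)$ in $\mathcal G$. The vectors $w_0$ and $w_0^B$ are then Gaussian with common covariance $I_d/(Td)$. The likelihood ratio of the first law to the second has second moment, under the second law,
$$\exp\big(Td\|z_T-z_T^B\|^2\big)\le e^{TL_TH(|B|)}.$$
Apply Cauchy–Schwarz over $\xi$, and then Jensen's inequality over $(X,w_o)$. This gives
$$
\Pr\big(\mathcal G\cap\mathrm{Bad}_B(w_0)\big)\le\sqrt n\,\exp\!\Big[\Big(\frac{TL_T}2-\frac Q{16}\Big)H(|B|)\Big].
$$
Take $Q=64+8TL_T$. By (6), the sum over nonempty $B$ is at most $n^{-3/2}$. Lemma 5, with $b=1$, now gives the error bound and shows that $R_K=\emptyset$ for all $K\ge\log^*d+C$. ∎
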